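# Distribution-Free Agnostic Learning of Halfspaces in Time $2^{\tilde O(\sqrt n)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic boosting turns rules with a slight edge into a classifier that competes with the best member of a class. Its standard application, learning halfspaces on the $n$-dimensional Boolean cube, assumes uniformly distributed features. When both features and labels are arbitrary, the best published running time for constant excess error is $2^{O(n/\log\log n)}$.

We reduce the running time to $2^{\tilde O(\sqrt n)}$. No assumption is made on the weights, the margin or the distribution. The same bound holds for any Boolean function of a constant number of halfspaces. It also holds for the stronger guarantee $(1+\alpha)\,\mathrm{opt}+\varepsilon$, with $\alpha>0$ fixed and a polynomial dependence on $1/\varepsilon$. The weak learner builds its features from unlabeled data. Its analysis shows that every distribution on the cube is a mixture of pieces on which the unknown halfspace has a usable margin, and that such pieces can be guessed with probability $2^{-\tilde O(\sqrt n)}$.

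## 1 Introduction

An agnostic learner must predict almost as well as the best hypothesis in a class, however the labels were produced. Agnostic boosting (Kalai and Kanade, 2009; Feldman, 2010) reduces this task to finding a rule that has some correlation with the labels whenever the class does. Ghai and Singh (2025) showed that unlabeled examples can carry most of the statistical burden of this reduction. Like Kalai and Kanade, they applied their booster to halfspaces under the uniform distribution on $\{\pm1\}^n$, where low-degree parities serve as weak hypotheses. Only the weak learner uses uniformity. *How quickly can halfspaces be learned agnostically when nothing is assumed about the features?*

Polynomial time is ruled out under standard assumptions (Daniely, 2016; Tiegel, 2023), and memorizing the cube takes time $2^{O(n)}$. Polynomial regression learns disjunctions in time $2^{\tilde O(\sqrt n)}$ (Kalai et al., 2008). That argument does not extend to halfspaces, some of which have approximate degree $\Omega(n)$ (Sherstov, 2013). Recently, Esfandiari and Hajiaghayi (2026) obtained time $2^{O(n/\log\log n)}$. For noiseless labels, Alman, Patel and Servedio (2026) learn functions of a constant number of halfspaces in time $2^{\tilde O(\sqrt n)}$.

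We show that on the cube this last running time is attainable with arbitrary labels. The table compares the results at constant accuracy.

| Work | Class | Labels | Time |
|---|---|---|---|
| Kalai et al. | disjunctions | arbitrary | $2^{\tilde O(\sqrt n)}$ |
| Alman, Patel and Servedio | functions of $O(1)$ halfspaces | noiseless | $2^{\tilde O(\sqrt n)}$ |
| Esfandiari and Hajiaghayi | functions of $O(1)$ halfspaces | arbitrary | $2^{O(n/\log\log n)}$ |
| This paper | functions of $O(1)$ halfspaces | arbitrary | $2^{\tilde O(\sqrt n)}$ |

The two recent results also cover regimes that ours does not. Alman, Patel and Servedio allow real inputs of unbounded precision. Esfandiari and Hajiaghayi allow many more halfspaces and much smaller excess error.

### 1.1 Overview of contributions and techniques

**A weak learner built from unlabeled data.** Write the target as $\operatorname{sign}t$ with $t$ linear. Suppose that $|t|$ is usually within a polylogarithmic factor of its root mean square. After whitening, the margin is then about $1/\sqrt n$, and a polynomial of degree $\tilde O(\sqrt n)$ approximates the target. In general, however, the values of $t$ may span $n$ orders of magnitude, with all the correlation located at the smallest ones. Theorem 3.3 splits any distribution into pieces of the favorable kind. It rests on three ideas.

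**Trading information for volume.** If the fourth moments of a distribution are irregular, we can split it so that each bit revealed about a point lowers the log-determinant of the second-moment matrix by about $\sqrt n$. Integrality limits the total decrease to $O(n\log n)$. Regularity therefore costs only $\tilde O(\sqrt n)$ bits, however often it must be restored.

**Paying for outliers in proportion to their mass.** Suppose that a set of mass $p$ carries much of the variance of $t$ under a regular distribution. We show that $\tilde O(p\sqrt n)$ guessed bits identify this set. The masses removed sum to at most one, so all orders of magnitude together cost $\tilde O(\sqrt n)$ bits.

**From skew to atoms.** With $\tilde O(\sqrt n)$ guessed bits we can simulate reweighting by $e^{bt}$. Skewness of $t$ under any such reweighting lets us reveal information about $t$. This can happen only polylogarithmically many times. Once no skew remains, $t$ is nearly constant or has nearly Gaussian moments. In the latter case it cannot pile up near zero.

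### 1.2 Related work

Our booster is that of Kalai and Kanade (2009), in the reweighting form that gives multiplicative guarantees (Feldman, 2010). Splitting the feature space before regression was used for disjunctions, in time $2^{\tilde O(n^{1/3})}$, by Diakonikolas, Kane and Ren (2025). Diakonikolas et al. (2026) combine partitioning with boosting for marginals that are smooth with respect to a Gaussian. Learning with a margin through polynomial approximation is due to Shalev-Shwartz, Shamir and Sridharan (2011).

Several other ingredients have precedents. Guessing a Gaussian vector that is correlated with the target is central to Alman, Patel and Servedio (2026). Related square-root phenomena appear in Lovett (2016) and in Barak, Kothari and Steurer (2017). Gaussian reweighting, and the role of third moments in it, come from stochastic localization (Eldan, 2013). The volume argument for integer points goes back to outlier removal (Blum et al., 1998; Dunagan and Vempala, 2004). Random contraction of moment tensors is a standard tool in tensor decomposition (Ma, Shi and Steurer, 2016), and entropy decrements are standard in regularity lemmas.

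## 2 Problem setting

Let $\mathcal D$ be any distribution on $\{\pm1\}^n\times\{\pm1\}$. Write
$$\operatorname{corr}_{\mathcal D}(h)=\mathbb E[yh(x)],\qquad \operatorname{err}_{\mathcal D}(h)=\Pr[h(x)\ne y].$$
The class $\mathcal H_m$ consists of the functions $\Gamma(\operatorname{sign}t_1,\dots,\operatorname{sign}t_m)$, where the $t_i$ are affine and $\Gamma:\{\pm1\}^m\to\{\pm1\}$ is arbitrary. Let $\mathrm{opt}$ be the least error in $\mathcal H_m$.

The learner receives independent examples. It may return any hypothesis that can be evaluated within its time bound. We count operations on real numbers, including exponentials, Gaussian and uniform draws, and symmetric eigendecompositions. We do not track rounding errors.

We append a constant coordinate, so that affine functions have the form $t(x)=w\cdot x$. Every halfspace has a representation with $1\le|t|\le2^{O(n\log n)}$ on the cube (Muroga, 1971). We always use a positive multiple of such a representation.

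Put $L=\log_2n$. All implied constants are absolute, and $\tilde O$ in the proofs hides a factor $L^{O(1)}$. Memorization learns any distribution in time $2^{O(n)}\operatorname{poly}(1/\varepsilon,\log(1/\delta))$. In proving Theorem 3.2 we may therefore assume that $L^{Cm^2/\alpha^2}\le n$ for a large constant $C$. Then $n$ is large, $m/\alpha\le L$, and every tolerance that arises is at least $1/n$. We take the tolerances $\eta,\zeta,\kappa$ to be at most $1/L$, so that their inverse powers absorb powers of $L$.

## 3 The algorithm and the main result

**Notation.** Fix a sample of $N$ points of the cube, treating repeated points as distinct items. The letters $\rho,\pi,\nu$ denote distributions on the sample, and $\mu$ is the uniform one. Let $\|t\|_\pi=(\mathbb E_\pi t^2)^{1/2}$, and let $\pi^b$ be the distribution proportional to $e^{bt}\pi$.

*Whitened coordinates* for $\pi$ are linear coordinates on the span of its support in which $\mathbb E_\pi xx^\top=I$. In these coordinates $|w|=\|t\|_\pi$. We write $P_U$ for orthogonal projection onto $U$.

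**Refinements.** A *procedure* is a randomized algorithm that receives the sample and a distribution on it, and runs in time $\operatorname{poly}(N,n)$. It sees neither $t$ nor any label.

**Definition 3.1.** Let a distribution $\pi$ and a weight $\beta\in[0,e^c]$ be functions of $t$ and of the random draws of a procedure. The pair is a *refinement of $\rho$ with cost $c$ and loss $\eta$* if
$$\mathbb E[\beta\pi(x)]\le\rho(x)\ \text{ for all }x,\qquad \mathbb E\big[\beta\,\pi\{x:\pi(x)\le e^c\rho(x)\}\big]\ge1-\eta .$$
The values of $\pi$ with $\beta>0$ are its *pieces*. The refinement is *explicit* if the procedure computes $\pi$.

The weight appears only in the analysis, where it marks the useful outputs. The cost ensures that these outputs are neither too rare nor too concentrated. Whenever we assert that an explicit refinement exists, one procedure works for all $\rho$ and $t$.

Three properties follow directly from the definition.

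1. For $\varphi\ge0$ we have $\mathbb E[\beta\,\mathbb E_\pi\varphi]\le\mathbb E_\rho\varphi$. Thus Markov's inequality applies to pieces.
2. Discarding pieces of total weight $\eta'$ adds at most $\eta'$ to the loss.
3. Refining every piece again, and multiplying the weights, adds the costs and adds the losses. A choice between two continuations that depends on $t$ adds $\ln2$ to the cost, since the procedure can toss a coin.

**Potential function.** The booster uses $\omega(s)=\min\{1,\max\{0,1-s\}\}$ and $\phi(s)=\int_s^\infty\omega$. The function $\phi$ is nonnegative and $1$-smooth, and $\phi(0)=1/2$.

**Description of the algorithm.** Algorithm 1 draws a feature from unlabeled data. The weak learner of Lemma 3.5 draws many features and uses labels to choose one. Algorithm 2 boosts this weak learner. The parameters $\xi,c,D,\gamma$ are fixed in the proof of Lemma 3.4.

> **Algorithm 1: A random feature**
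> 1. Starting from $\mu$, apply the procedure of Theorem 3.3 successively $m$ times. Call the result $\pi$.
> 2. In whitened coordinates for $\pi$, put $\hat x=x\sqrt{\xi/n}$.
> 3. Let $\tilde\pi(x)=\pi(x)$ if $\pi(x)\le e^c\mu(x)$ and $|\hat x|\le1$. Let $\tilde\pi(x)=0$ otherwise.
> 4. Choose uniformly a sign and a monomial $\chi$ of degree at most $D$. Output $h(x)=\pm\chi(\hat x)\,\tilde\pi(x)/(e^c\mu(x))$.

> **Algorithm 2: Agnostic boosting**
>
> Set $H=0$ and $\tau=\varepsilon\gamma/32$, and repeat the following.
> 1. Estimate $Z=\mathbb E\,\omega(yH(x))$ within $\varepsilon/4$. If the estimate is below $3\varepsilon/4$, return $\operatorname{sign}H$.
> 2. Run the weak learner on the distribution $\mathcal D_H$ with density $\omega(yH(x))/Z$ relative to $\mathcal D$. Call its output $W$.
> 3. For $h\in\{W,-\operatorname{sign}H\}$, estimate $\mathbb E[\omega(yH(x))\,yh(x)]$ within $\tau/2$.
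> 4. If some estimate is at least $3\tau/2$, add the corresponding $\tau h$ to $H$. Otherwise return $\operatorname{sign}H$.

### 3.1 Main result on distribution-free agnostic learning

**Theorem 3.2 (Main theorem).** Let $m\ge1$ and $\alpha,\varepsilon,\delta\in(0,1)$. There is an algorithm that, for every distribution $\mathcal D$ on $\{\pm1\}^n\times\{\pm1\}$, returns with probability at least $1-\delta$ a hypothesis $\bar h$ satisfying
$$\operatorname{err}_{\mathcal D}(\bar h)\le(1+\alpha)\,\mathrm{opt}+\varepsilon .$$
Its running time and sample size are at most
$$\exp\!\big(\sqrt n\,(\log n)^{O(m^2/\alpha^2)}\big)\cdot\operatorname{poly}(1/\varepsilon,\log(1/\delta)).$$

### 3.2 Proof of the main result

The main ingredient is the following theorem, which is proved in Sections 4–6.

**Theorem 3.3 (Structure theorem).** For $\xi\in(0,1/2)$ there is $\sigma=(\xi/L)^{O(1)}$ with the following property. For every $t$, every $\rho$ has an explicit refinement with loss $\xi$ and cost $\sqrt n\,(L/\xi)^{O(1/\xi^2)}$ whose pieces satisfy
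$$\pi\big(|t|<\sigma\|t\|_\pi\big)\le\xi .$$

**Lemma 3.4.** There is $\gamma=\exp(-\sqrt n\,L^{O(m^2/\alpha^2)})$ such that the following holds. Suppose the sample is labeled so that $\mathbb E_\mu[yf]\ge\alpha/4$ for some $f\in\mathcal H_m$. Then with probability at least $\gamma$, the output $h$ of Algorithm 1 satisfies $\mathbb E_\mu[yh]\ge\gamma$.

*Proof.* Put $\xi=\alpha/(56m)$. Apply Theorem 3.3 to $t_1,\dots,t_m$ in turn, and let $c$ be the total cost. The measure $\mathbb E[\beta\tilde\pi]$ is dominated by $\mu$ and has mass at least $1-(m+1)\xi$.

By Markov's inequality, the stages after the $i$th increase $\|t_i\|$ by more than a factor $1/\xi$ only on pieces of total weight at most $\xi^2$. Hence the event $|t_i(x)|<\xi\sigma\|t_i\|_\pi$ has weighted probability at most $2\xi$.

Let $\hat w_i$ be the unit vector along $w_i$ in whitened coordinates. Outside the event above, $|\hat w_i\cdot\hat x|\ge s_0:=\xi\sigma\sqrt{\xi/n}$. Jackson's theorem gives a polynomial $p$ of degree $O(1/(\xi s_0))$ that is bounded by $1$ on $[-1,1]$ and lies within $\xi$ of $\operatorname{sign}s$ for $s_0\le|s|\le1$. Extend $\Gamma$ multilinearly and put
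$$F=\Gamma\big(p(\hat w_1\cdot\hat x),\dots,p(\hat w_m\cdot\hat x)\big),\qquad D=m\deg p .$$
The extension is $1$-Lipschitz in each coordinate on $[-1,1]^m$. Therefore
$$\mathbb E\Big[\beta\sum_x\tilde\pi(x)\,yF(x)\Big]\ge\frac\alpha4-(m+1)\xi-5m\xi\ge\frac\alpha8 .$$

The absolute coefficients of $p$ sum to $2^{O(\deg p)}$, so those of $F$, as a polynomial in $\hat x$, sum to $n^{O(D)}$. Since $\beta\le e^c$, the largest correlation available in Step 4 has expectation at least $\alpha e^{-2c}n^{-O(D)}$. This correlation is at most $1$. It therefore exceeds half that bound with probability at least half that bound. Step 4 picks the best sign and monomial with probability $n^{-O(D)}$. Finally, $c$ and $D$ are both at most $\sqrt n\,L^{O(m^2/\alpha^2)}$. ∎

**Lemma 3.5 (Weak learner).** Suppose $\operatorname{corr}_{\mathcal D'}(f)\ge\alpha/2$ for some $f\in\mathcal H_m$. In time $\operatorname{poly}(1/\gamma,\log(1/\delta))$ one can find, with probability $1-\delta$, a function $W:\{\pm1\}^n\to[-1,1]$ with $\operatorname{corr}_{\mathcal D'}(W)\ge\gamma/8$.

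*Proof.* Draw $N=2\lceil\gamma^{-3}\rceil$ examples, and run Algorithm 1 on their features $\lceil\gamma^{-2}\rceil$ times. Split the sample at random into halves. Select the output $h$ with the largest correlation on the first half.

Apply Lemma 3.4 and Hoeffding's inequality, with and without replacement. Except with probability $\gamma/10$, some output has correlation at least $\gamma$ on the whole sample, and every output has correlation on each half within $\gamma/10$ of its correlation on the whole. For a random index $I$ in the second half, it follows that $\mathbb E[y_Ih(x_I)]\ge\gamma/2$.

The label $y_I$ was never used. Define $W(x)$ by repeating the computation, with the same randomness, with $x$ in place of $x_I$, and reading off the value at index $I$. Then $\mathbb E\operatorname{corr}_{\mathcal D'}(W)\ge\gamma/2$. So the correlation is at least $\gamma/4$ with probability at least $\gamma/4$. Repeat independently and select on fresh examples. ∎

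*Proof of Theorem 3.2.* Condition on the success of all estimates and all weak learner calls. By smoothness, each update lowers $\mathbb E\,\phi(yH(x))$ by at least $\tau^2/2$. There are thus at most $\tau^{-2}$ updates, and a union bound controls the failure probability. Rejection sampling from $\mathcal D_H$ is efficient because $Z\ge\varepsilon/2$ in Step 2. This gives the running time.

Let $\mathrm{err}$ be the error of $\operatorname{sign}H$, and let $f\in\mathcal H_m$ be optimal. Every mistake of $\operatorname{sign}H$ has $\omega=1$, and $\omega\le1$ always. Hence
$$\mathrm{err}\le Z,\qquad \mathbb E[\omega y\operatorname{sign}H]=Z-2\,\mathrm{err},\qquad \mathbb E[\omega yf]\ge Z-2\,\mathrm{opt}.$$
If the algorithm stops in Step 1, then $\mathrm{err}\le\varepsilon$.

If it stops in Step 4, then $2\,\mathrm{err}<Z+2\tau$ and $\operatorname{corr}_{\mathcal D_H}(W)<2\tau/Z\le\gamma/8$. Lemma 3.5 then forces $Z-2\,\mathrm{opt}<\alpha Z/2$. Therefore
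$$\mathrm{err}\le\frac{\mathrm{opt}}{1-\alpha/2}+\tau\le(1+\alpha)\,\mathrm{opt}+\varepsilon .\qquad∎$$

## 4 Regularizing with unlabeled data

### 4.1 Guided runs

Our procedures maintain a *working distribution* $\pi$. To construct the weight $\beta$, we specify a second law for the procedure's draws, which may depend on $t$. We call it the *guided run*. It carries a hidden point $x^*$ whose conditional law, given the draws so far, is always $\pi$. There are three kinds of draws, and each has a *charge*.

**Observations.** The procedure chooses a channel $x\mapsto Y$, draws $Y$ from its marginal law under $\pi$, and replaces $\pi$ by the posterior. The guided run generates $Y$ from $x^*$, which gives the same law. The charge is the mutual information $I(x^*;Y)$ given the past.

**Hints.** The procedure draws a random object and leaves $\pi$ unchanged. For a charge $c$, the guided run may condition the draw on any event of probability at least $e^{-c}$. Decisions that depend on $t$ are implemented as hints. By Cauchy–Schwarz, an event of probability at least $1/2$ under $\mathcal N(v,I)$ has probability at least $e^{-|v|^2}/4$ under $\mathcal N(0,I)$. Such an event can therefore be obtained for a charge $|v|^2+2$.

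**Tilts.** Suppose the procedure knows coordinates in which $|x|\le1$ on the support of $\pi$, and a number $\ell\ge|b||w|$. It draws $g\sim\mathcal N(0,I)$, multiplies $\pi(x)$ by $\exp(\sqrt\ell\,g\cdot x-\ell|x|^2/2)$, and normalizes. It uses neither $b$ nor $w$.

The guided run first replaces $x^*$ by a point of law $\pi^b$, changing it only with probability $\mathrm{TV}(\pi,\pi^b)$. It then draws
$$g\sim\mathcal N\big(\sqrt\ell\,x^*+bw/\sqrt\ell,\ I\big).$$
The cross term in this Gaussian density cancels the factor $e^{bt(x^*)}$. The posterior of $x^*$ is therefore exactly the new working distribution. The law of $g$ has relative entropy at most $2\ell$ with respect to $\mathcal N(0,I)$, and $I(x^*;g)\le\ell/2$. We charge $3\ell$.

**From charges to costs.** Let $\beta_0$ be the density of the guided law of the draws with respect to their actual law. Let $\iota$ be the sum, over observations and tilts, of the log-likelihood ratios $\ln(p(Y\mid x^*)/p(Y))$. Suppose the expected total charge is at most $c$. In the guided run, $\ln\beta_0$ and $\iota$ then have means at most $c$, while $1/\beta_0$ and $e^{-\iota}$ have means at most $1$. Markov's inequality for the positive parts gives
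$$\Pr[\ln\beta_0>(c+1)/\eta]\le\eta,\qquad \Pr[\iota>(c+1)/\eta]\le\eta. \tag{1}$$
A run may be *abandoned*, in which case it receives weight zero.

**Lemma 4.1.**

(a) Suppose a guided run starts from $\rho$, uses no tilts, has expected charge $c$, and is abandoned with probability at most $\eta$. After removing runs of total probability at most $2\eta$, it gives an explicit refinement of $\rho$ with cost $(c+1)/\eta$ and loss $3\eta$.

(b) Suppose a procedure holds $\rho^b$ and can perform a tilt with parameter $\ell\ge\max\{1,|b||w|\}$. Then it can refine $\rho$ explicitly with loss $\eta$ and cost $O(\ell/\eta)$.

*Proof.* For (a), the guided mean of $\pi$ is $\rho$, and $\pi(x^*)/\rho(x^*)=e^\iota$. Take $\beta=\beta_0$, except that $\beta=0$ if the run is abandoned or $\ln\beta_0>(c+1)/\eta$. Now apply (1). For (b), tilt once by $-b$. The new hidden point has law $\rho$, and the same argument applies. ∎

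Every guided run below makes $O(n^{10})$ draws in expectation. We abandon it after $n^{12}$ draws, which happens with probability $O(n^{-2})$.

An *exit* is a binary observation with one outcome that ends the run. The expected total charge of all exits is $O(L)$. Indeed, by the chain rule it is at most the entropy of their sequence of outcomes, and that sequence takes at most $n^{12}+1$ values.

### 4.2 Regular distributions

Work in whitened coordinates for $\pi$. Put $G=2\sqrt n$ and $\|u\|_4=(\mathbb E(u\cdot x)^4)^{1/4}$. For a subspace $U$, let
$$s(U)=\max_{v\in U,\ |v|=1}\big\|\mathbb E[(v\cdot x)(P_Ux)^{\otimes3}]\big\|_F .$$
We call $\pi$ *regular* if it satisfies two conditions.

- **(R1)** $\operatorname{Var}(x^\top Ax)\le G\|A\|_F^2$ for every matrix $A$.
- **(R2)** The space is a known orthogonal sum of at most $L+1$ subspaces $U$, called *blocks*, each with $s(U)\le\sqrt n\,L^8$.

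For every function $\varphi$ and every $|u|\le1$, condition (R1) implies
$$\big\|\mathbb E[\varphi\,(xx^\top-I)]\big\|_F^2\le G\operatorname{Var}\varphi,\qquad \|u\|_4^4\le G+1. \tag{2}$$

The next lemma uses two noisy copies of $u$ to find the directions that tend to be large when $u\cdot x$ is large. It is proved in Appendix A.

**Lemma 4.2 (Decoding).** Assume (R1). Let $U$ be a subspace, $S\ge\max\{s(U),G\}$ and $\Lambda\ge60$. Put $\lambda^2=CSL/\Lambda$ for a large constant $C$. There is a polynomial-time map from pairs $(g,g')\in U^2$ to subspaces $W\subseteq U$ with the following property. If $u\in U$, $|u|\le1$, and $g,g'\sim\mathcal N(\lambda u,I_U)$ are independent, then with probability at least $1-n^{-10}$,
$$\mathbb E[(u\cdot x)^2(e\cdot x)^2]\le\Lambda|e|^2\ \text{ for all }e\in U\cap W^\perp,\qquad \dim W\le\frac{25G\|u\|_4^4}{\Lambda^2}.$$

Section 5 applies this lemma to the target. Here we apply it to the hidden point, to show that an irregular distribution can be compressed cheaply. Put $B=n^4$.

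**Lemma 4.3.** Suppose $|x|^2\le2B$ on the support of $\pi$, in whitened coordinates. A procedure can either certify that $\pi$ is regular, or find an observation $Y$ and matrices $\Sigma_Y\succeq I/2$ whose *gain*
$$\mathbb E\big[\,|x^*|^2-x^{*\top}\Sigma_Y^{-1}x^*-\ln\det\Sigma_Y\big]$$
is at least $\max\{\sqrt n\,I(x^*;Y),\ 1/(36B^2)\}$.

*Proof.* **Case A: (R1) fails.** An eigenvector computation gives $A$ with $\|A\|_F=1$ and $v:=\operatorname{Var}(x^\top Ax)>G$. Put $\varphi=(x^\top Ax-\operatorname{tr}A)/(6B)$. This function has mean zero, and $|\varphi|\le1/2$.

Let $Y=\pm1$ with probability $(1\pm\varphi(x))/2$. Let $\Sigma_\pm=I\pm\Delta$ be the posterior second moments, where $\Delta=\mathbb E[\varphi\,xx^\top]$. Then $\Sigma_\pm\succeq I/2$ and $\|\Delta\|_F\ge\langle\Delta,A\rangle=v/(6B)$. The gain is
$$-\tfrac12\ln\det(I-\Delta^2)\ge v^2/(72B^2).$$
The information is at most $\mathbb E\varphi^2=v/(36B^2)$. Since $v>2\sqrt n$, both claims follow.

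**Case B: (R1) holds.** We first construct blocks. Let $E_0$ be the whole space. On $E_j$ consider the quadratic form $v\mapsto\|\mathbb E[(v\cdot x)(P_{E_j}x)^{\otimes3}]\|_F^2$. Its trace is $\mathbb E\langle P_{E_j}x,x'\rangle^4$, where $x'$ is an independent copy of $x$. Let $S_j^2$ be twice its average eigenvalue. Let $U_j$ be spanned by its eigenvectors with eigenvalue at most $S_j^2$, and put $E_{j+1}=E_j\cap U_j^\perp$.

The dimension at least halves at each step, so there are at most $L+1$ blocks. Each has $s(U_j)\le S:=\max_jS_j$. If $S\le\sqrt n\,L^8$, then $\pi$ is regular.

Otherwise, apply Minkowski's inequality to the blocks inside an $E_j$ with $S_j=S$. It gives a block $U$, of dimension $r$ say, with
$$\mathbb E\langle P_Ux,x'\rangle^4\ge\frac{rS^2}{2(L+1)^4}.$$
Points with $|P_Ux|^2>4n$ contribute at most $2(G+1)\operatorname{Var}|P_Ux|^2\le12nr$ to the left side. Define $u(x)=0$ on those points and $u(x)=P_Ux/(2\sqrt n)$ elsewhere. Writing $u=u(x^*)$, we have $|u|\le1$ and
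$$\bar q:=\mathbb E\|u\|_4^4=\Omega\Big(\frac{rS^2}{L^4n^2}\Big),\qquad \mathbb E|u|^2\le\frac r{4n}. \tag{3}$$

Let $\Lambda$ range over the powers of two from $64$ to the first one exceeding $G+1$. There are fewer than $L$ levels. For each level, generate a pair $(g,g')$ from $u$ as in Lemma 4.2, and decode it to $W_\Lambda$. Let $Y_\Lambda$ consist of the pairs at levels $\Lambda'\ge\Lambda$, and put $V_\Lambda=\sum_{\Lambda'\ge\Lambda}W_{\Lambda'}$. A Gaussian channel carries information at most half its expected signal energy, so
$$I(x^*;Y_\Lambda)=O\big(SLr/(n\Lambda)\big).$$

Suppose all the decodings succeed. Write $u$ as the sum of $u-P_{V_{64}}u$ and the vectors $(P_{V_\Lambda}-P_{V_{2\Lambda}})u$. The first vector is orthogonal to $W_{64}$. The vector at level $\Lambda$ is orthogonal to $W_{2\Lambda}$; at the top level we use (2) instead. The triangle inequality for the seminorm $e\mapsto\mathbb E[(u\cdot x)^2(e\cdot x)^2]^{1/2}$, followed by Cauchy–Schwarz, gives
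$$\|u\|_4^4\le L\Big(64|u|^2+\sum_\Lambda2\Lambda\,|P_{V_\Lambda}u|^2\Big).$$
Take expectations. By (3), the first term on the right and the decoding failures contribute $o(\bar q)$. Together with the dimension bound in Lemma 4.2, this yields
$$\sum_\Lambda\Lambda\,\mathbb E|P_{V_\Lambda}x^*|^2\ge\frac{n\bar q}L,\qquad \sum_\Lambda\Lambda\,\mathbb E\dim V_\Lambda=O(G\bar q).$$

Now choose a level with probability $\Lambda/Z$, where $Z=\sum\Lambda=O(\sqrt n)$. Observe $Y_\Lambda$ and set $\Sigma_Y=I+P_{V_\Lambda}$. The gain is
$$\mathbb E\big[\tfrac12|P_{V_\Lambda}x^*|^2-(\ln2)\dim V_\Lambda\big]\ge\frac{n\bar q}{4LZ}\ge\frac1n .$$
The information is $O(SL^2r/(nZ))$. By (3), the ratio of gain to information is $\Omega(S/L^7)$, which exceeds $\sqrt n$. ∎

### 4.3 The volume potential

A run that calls the next routine maintains a subspace $V$ and a Euclidean norm $|x|_\Sigma^2=x^\top\Sigma^{-1}x$ on it. Initially $V=\mathbb R^n$ and $\Sigma=I$, in the original coordinates of the cube. Both persist between calls.

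> **Algorithm 3: Regularize**
> 1. Observe whether $|x|_\Sigma^2>B$, and abandon the run if so. Restrict $V$ and its norm to the span of the support of $\pi$. Put $M=\mathbb E_\pi xx^\top$.
> 2. If $M\not\succeq\Sigma/2$, replace $\Sigma$ by $(\Sigma+M)/2$ and go to Step 1.
> 3. Set $\Sigma=M$ and apply Lemma 4.3. If it certifies regularity, return. Otherwise observe $Y$, set $\Sigma=\Sigma_Y$, and go to Step 1.

Let $\operatorname{covol}_\Sigma(V)$ be the covolume of the lattice $\mathbb Z^n\cap V$ in this norm. Define
$$\Psi=\mathbb E_\pi|x|_\Sigma^2+\Phi,\qquad \Phi=\dim V\cdot\ln(4B)-2\ln\operatorname{covol}_\Sigma(V).$$

**Lemma 4.4.** Consider a guided run whose tilts increase $\Psi$ by at most $n$ in total, in expectation. All its calls to Regularize together have expected charge $O(\sqrt n\,L)$. In expectation they return to Step 1 $O(n^9L)$ times, and they abandon the run with probability at most $n^{-2}$.

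*Proof.* Between two visits to Step 1, squared norms grow by a factor of at most $4$. Hence $V$ is always spanned by integer points with $|x|_\Sigma^2\le4B$.

Let $V'\subseteq V$ be a rational subspace of codimension $j$. The ratio $\operatorname{covol}_\Sigma(V)/\operatorname{covol}_\Sigma(V')$ is the covolume of the quotient lattice. That lattice contains $j$ independent vectors of length at most $2\sqrt B$. By Hadamard's inequality, the ratio is at most $(4B)^{j/2}$. Thus restricting to $V'$ does not increase $\Phi$. Taking $V'=0$ shows that $\Phi\ge0$.

Initially $\Psi=O(nL)$, and we set $\Psi=0$ when the run ends. Replacing $\Sigma$ by $\Sigma'$ changes $\Phi$ by $\ln\det(\Sigma^{-1}\Sigma')$. The steps affect $\Psi$ in expectation as follows.

- Observations and hints that leave $\Sigma$ fixed do not increase it.
- Step 1 lowers it by at least $B$ times the probability of abandoning.
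- In Step 2, each eigenvalue $z$ of $\Sigma^{-1}M$ contributes a decrease of
$$z-\frac{2z}{1+z}-\ln\frac{1+z}2\ge\frac{(z-1)^2}{2(1+z)}.$$
Some $z$ is below $1/2$, so the total decrease is at least $1/12$.
- In Step 3, setting $\Sigma=M$ does not increase it, and the observation lowers it by the gain.

Since $\Psi\ge0$, the expected decreases sum to $O(nL)$. Lemma 4.3 now bounds both the charge and the number of repetitions. The observations in Step 1 are exits, and they abandon the run with total probability $O(nL/B)$. ∎

## 5 Removing heavy tails

### 5.1 Finding the points that carry the variance

**Lemma 5.1.** Let $\pi$ be regular, $\|t\|_\pi=1$ and $L^5\le\Lambda\le G$. Hints of total charge $\tilde O(\sqrt n/\Lambda)$ produce a vector $\hat w$ with $\|w-\hat w\|_4^4\le\Lambda$.

*Proof.* We first prove the following claim for $\Lambda\ge3840$. Let $U$ be a known subspace of a block, and let $u\in U$ with $|u|\le1$. Then hints produce a subspace $W\subseteq U$ such that some $e\in u+W$ has $|e|\le1$ and $\|e\|_4^4\le\Lambda$. Let $c(\Lambda)$ bound the charge plus $\dim W$.

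If $\Lambda\ge G+1$, then $W=0$ works by (2). Otherwise start with $W=0$, and do the following for $i=1,2,3,4$.

1. Apply the claim at level $16\Lambda$, inside $U\cap W^\perp$, to the vector $u-P_Wu$. This gives a subspace $W_i$ and a vector $e_i\perp W$.
2. Use a hint to obtain the conclusion of Lemma 4.2 for $e_i$, inside $U$, at level $\Lambda/64$. This gives a subspace $W_i'$.
3. Add $W_i+W_i'$ to $W$.

For $i<j$ we have $e_j\perp W_i'$, so $\mathbb E[(e_i\cdot x)^2(e_j\cdot x)^2]\le\Lambda/64$. Let $e$ be the average of the four vectors. Then $e\in u+W$ and $|e|\le1$.

Expand $\|e\|_4^4$ as an average of $256$ terms. The four terms with all indices equal are at most $16\Lambda$. By Cauchy–Schwarz, every other term is at most $\sqrt{16\Lambda\cdot\Lambda/64}=\Lambda/2$. Hence $\|e\|_4^4\le\Lambda$.

Each $W_i'$ has dimension $O(G/\Lambda)$ and charge $\tilde O(\sqrt n/\Lambda)$. Thus $c(\Lambda)\le4c(16\Lambda)+\tilde O(\sqrt n/\Lambda)$, which solves to $c(\Lambda)=\tilde O(\sqrt n/\Lambda)$.

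Now apply the claim to the component of $w$ in each block, at level $\Lambda/(16(L+1)^4)$. Let $W$ be the sum of the resulting subspaces. It contains a vector of length $O(L)$ within $\Lambda^{1/4}/2$ of $w$ in $\|\cdot\|_4$. A uniform draw from a ball in $W$ locates that vector to Euclidean distance $1/n$, for a charge $O(L\dim W)$. By (2), this accuracy suffices. ∎

Put $K=L^{10}$. Call $\pi$ *spread* if $\pi(|t|\ge\|t\|_\pi/K)\ge1/K$.

**Lemma 5.2.** Let $\pi$ be regular and not spread. Hints of charge $\tilde O(\sqrt n)\,\pi(T)$ produce a set $T$ with $\pi(T)=\Omega(1/(L\sqrt n))$ such that $\pi(\cdot\mid T)$ is spread and
$$\pi\big(|t|\ge\|t\|_\pi/8\ \big|\ T\big)\ge2/3 .$$

*Proof.* Scale $t$ so that $\|t\|_\pi=1$. By (2), the range $1/2\le|t|\le2\sqrt{G+1}$ carries at least half of $\mathbb Et^2$. So some power of two $\tau$ in this range has
$$p:=\pi(|t|\ge\tau)\ge\frac1{8L\tau^2}.$$
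Since $\pi$ is not spread, $\tau>L^4$. Obtain $\tau$ by a hint, and apply Lemma 5.1 with $\Lambda=\tau^2/(2^{13}L)$. Markov's inequality gives $\pi(|t-\hat w\cdot x|\ge\tau/4)\le p/4$.

Let $T=\{|\hat w\cdot x|\ge\tau/2\}$. Then $\pi(T)\ge3p/4$, and the part of $T$ where $|t|<\tau/4$ has mass at most $p/4$. Moreover, $\mathbb E[t^2\mid T]\le1/\pi(T)\le11L\tau^2$. These bounds give the stated properties of $T$. The charge is $\tilde O(\sqrt n/\tau^2)\le\tilde O(\sqrt n)\,\pi(T)$. ∎

**Proposition 5.3.** Every $\rho$ has an explicit refinement into spread pieces with loss $\eta$ and cost $\tilde O(\sqrt n)/\eta$.

*Proof.* Repeat the following. Call Regularize, and stop if $\pi$ is spread. Otherwise find $T$ by Lemma 5.2, observe whether $x^*\in T$, and stop if it is.

Each observation of a set $T$ ends the run with probability $\pi(T)$. The expected sum of these probabilities is therefore at most $1$. So the hints have expected total charge $\tilde O(\sqrt n)$, and the expected number of rounds is $\tilde O(\sqrt n)$. The observations of the sets $T$ are exits. Lemmas 4.4 and 4.1(a) complete the proof. ∎

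### 5.2 Exponential tails

From now on we use tilts, under the following assumption.

> **(⋆)** The procedure knows a number $\varrho\in[\sqrt n,n]$ and linear coordinates in which $|x|\le1$ on the support of $\rho$ and $|w|\le\varrho$.

This assumption passes to pieces, and to multiples $at$ with $|a|\le1$.

A large tilt would be dominated by the most extreme values of $t$. We therefore tilt gradually, and remove extreme values while they are still rare and hence cheap to find.

**Proposition 5.4.** Assume (⋆) and $\|t\|_\rho\le1$. For some $a=\eta^{O(1)}$ with $a\le\eta$, there is an explicit refinement with loss $\eta$ and cost $\varrho\,\eta^{-O(1)}$ whose pieces satisfy $\mathbb E_\pi e^{a|t|}\le1+\eta$.

*Proof.* For a large constant $C$, put
$$\zeta=\frac\eta{CK},\qquad R=\frac K\zeta,\qquad a_0=\frac\zeta R,\qquad r=\lceil\varrho\rceil,\qquad b=\frac{a_0}r .$$
The guided run makes $r$ tilts by $b$, each with $\ell=1$. Before each tilt, and after the last, it repeats the following steps.

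1. Call Regularize. If $\|t\|_\pi\le R$, leave the loop.
2. If $\pi$ is spread, abandon the run.
3. Otherwise find $T$ by Lemma 5.2, observe whether $x^*\in T$, and abandon the run if it is.

*Probability of abandoning.* At each tilt, $|bt|\le1$ and $\|t\|_\pi\le R$. Hence $\|e^{bt}-1\|_\pi\le2bR$ and $\mathrm{TV}(\pi,\pi^b)\le3bR$. The hidden point therefore changes at some time with probability at most $3\zeta$. It satisfies $|t(x^*)|\ge R/K$ at some time with probability at most $3\zeta+\zeta^2$. Whenever Step 2 or Step 3 abandons the run, this inequality holds with conditional probability at least $1/K$. So these steps abandon the run with probability at most $4K\zeta$.

*Charge.* By (R1), a tilt increases $\Psi$ in expectation by
$$\frac{\operatorname{Cov}_\pi(|x|_\Sigma^2,e^{bt})}{\mathbb E_\pi e^{bt}}\le4bR\sqrt{Gn}.$$
These increases sum to at most $n$, so Lemma 4.4 applies. The sets $T$ are paid for as in Proposition 5.3. The expected total charge is $\tilde O(\varrho)$.

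*Undoing the tilts.* Let $z_j$ be the value of $\mathbb E_\pi e^{bt}$ just before the $j$th tilt. Fix a point $x$. The quantity $z_1\cdots z_j\,e^{-jbt(x)}\pi(x)$, where $j$ counts the tilts so far, is a martingale in the guided run.

For a completed run, put $z=z_1\cdots z_r$ and $z'=\mathbb E_\pi e^{-a_0t}$. Then
$$\mathbb E\big[\mathbf 1_{\rm completed}\,zz'\,\pi^{-a_0}(x)\big]\le\rho(x).$$
Jensen's inequality gives $z,z'\ge e^{-\zeta}$, and both are at most $e^\varrho$.

Give the piece $\pi^{-a_0}$ weight $zz'\beta_0$ if the run is completed and $\ln\beta_0$ is below the threshold in (1), taken with tolerance $\zeta$. Give it weight zero otherwise. With guided probability $1-O(K\zeta)$, all of the following hold:

- the run is completed;
- both thresholds in (1) are met;
- the hidden point never changes;
- $t(x^*)\le R$.

On this event,
$$\frac{\pi^{-a_0}(x^*)}{\rho(x^*)}=\frac{e^\iota}{zz'}\le e^{\iota+2\zeta},\qquad \frac{zz'\,\pi^{-a_0}(x^*)}{\pi(x^*)}=ze^{-a_0t(x^*)}\ge e^{-2\zeta}.$$
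We have thus obtained a refinement of $\rho$ with loss $O(K\zeta)$ and cost $\tilde O(\varrho)/\zeta$. On each of its pieces, $\mathbb Ee^{a_0t}=1/z'\le2$. Refining further by Lemma 4.1(b) makes it explicit, with $\mathbb E[\beta\,\mathbb E_\pi e^{a_0t}]\le2$.

*The negative tail.* Discard the pieces with $\|t\|_\pi>1/\zeta$, and apply the same construction to $-\zeta t$ on the others. Now $\mathbb E[\beta\,\mathbb E_\pi e^{a_0\zeta|t|}]\le4$. Discard the pieces on which the inner expectation exceeds $4/\zeta$. For $a=a_0\zeta^3$, Jensen's inequality gives $\mathbb E_\pi e^{a|t|}\le(4/\zeta)^{\zeta^2}\le1+\eta$ on the rest. The total loss is $O(K\zeta)\le\eta$. ∎

## 6 Removing atoms

### 6.1 An entropy decrement

Let $q$ be a function on the sample with $n^{O(1)}$ values. Write $q_\pi$ for its law under $\pi$, and $\operatorname{Ent}(\pi)$ for the entropy of that law. Any refinement becomes an exact mixture if the missing measure is added as one more piece. Pinsker's inequality then gives
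$$\mathbb E[\beta\operatorname{Ent}(\pi)]\le\operatorname{Ent}(\rho)-2\,\mathbb E\big[\beta\,\mathrm{TV}(q_\pi,q_\rho)^2\big]. \tag{4}$$
In particular, further refinement never increases the weighted entropy.

**Lemma 6.1.** Let $\mathcal G\subseteq\mathcal S$ be classes of distributions, and let $\theta\in(0,1)$. Suppose that, for each $\eta'$, every $\rho\in\mathcal S\setminus\mathcal G$ has an explicit refinement into members of $\mathcal S$ with loss $\eta'$ and cost $c(\eta')$, such that $\mathbb E[\beta\operatorname{Ent}(\pi)]\le\operatorname{Ent}(\rho)-\theta$. Then every $\rho\in\mathcal S$ has an explicit refinement into members of $\mathcal G$ with loss $\eta$ and cost $r\,(c(\eta/(2r))+1)$, where $r=O(L/(\theta\eta))$.

*Proof.* For $r$ rounds, refine the pieces that are not in $\mathcal G$. Their total weight is nonincreasing. Each round lowers the weighted entropy by at least $\theta$ times this weight, and the entropy starts at $O(L)$. After $r$ rounds the weight is therefore at most $\eta/2$, and we discard these pieces. ∎

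### 6.2 Skew reveals information

**Lemma 6.2.** Let $\pi$ satisfy (R1). Let $s$ be an affine function with $\mathbb Es^4\le1$ and $|\mathbb Es^3|\ge\kappa$. A hint followed by an observation $Y$, of total charge $\tilde O(\sqrt n/\kappa^2)$, achieves $\mathbb E\,|\mathbb E[s\mid Y]|=\Omega(\kappa^3)$.

*Proof.* If $|\mathbb Es|\ge\kappa/20$, any observation works. Otherwise choose whitened coordinates of the form $(1,\tilde x)$, so that $\mathbb E\tilde x=0$. Write $s=\mathbb Es+v\cdot\tilde x$. Then $|v|\le1$, $|\mathbb E(v\cdot\tilde x)^3|\ge\kappa/2$ and $\mathbb E(v\cdot\tilde x)^4\le4$.

Put $T(u)=\mathbb E[(u\cdot\tilde x)\tilde x\tilde x^\top]$. By (2), $\|T(u)\|_F^2\le G|u|^2$. Symmetry of the third-moment tensor then gives $\sum_iT(e_i)^2\preceq GI$ for the standard basis $(e_i)$.

Take $\lambda^2=CGL/\kappa^2$. By the Gaussian series bound (5) in Appendix A, a vector $g\sim\mathcal N(\lambda v,I)$ satisfies $\|T(g)/\lambda-T(v)\|\le\kappa/16$ with probability at least $1/2$. Obtain such a $g$ by a hint.

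Let $W$ be spanned by the eigenvectors of $T(g)/\lambda$ whose eigenvalues exceed $\kappa/8$ in absolute value. Then $\dim W\le256G/\kappa^2$ and $\|T(v)(I-P_W)\|\le\kappa/4$. Consequently,
$$\kappa/2\le|v^\top T(v)v|\le\big|\mathbb E[(v\cdot\tilde x)^2(P_Wv\cdot\tilde x)]\big|+\kappa/4\le2|P_Wv|+\kappa/4 .$$

Observe $Y=P_W\tilde x+\mathcal N(0,I_W)$, which has charge at most $\dim W/2$. We have $\mathbb E[s\,(v\cdot Y)]=|P_Wv|^2$ and $\mathbb E(v\cdot Y)^2=2|P_Wv|^2$. Hence $X=\mathbb E[s\mid Y]$ satisfies $\mathbb EX^2\ge|P_Wv|^2/2\ge\kappa^2/128$. Since $\mathbb EX^4\le1$, Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}$. ∎

Let $\psi_\pi(z)=\ln\mathbb E_\pi e^{zt}$. Then $\psi_\pi'''(b)$ is the third central moment of $t$ under $\pi^b$.

**Proposition 6.3.** Assume (⋆) and $\mathbb E_\rho e^{|t|}\le1+\eta$, and let $\kappa\le\eta$. There is an explicit refinement with loss $2\eta$ and cost $\varrho\,\kappa^{-O(1)}$ whose pieces satisfy
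$$\mathbb E_\pi e^{|t|}\le2,\qquad |\psi_\pi'''(b)|\le\kappa\ \text{ for all }b\in[-1/8,1/8].$$

*Proof.* Let $q$ be $t$ rounded to a multiple of $n^{-2}$. Let $\mathcal S$ contain all distributions on the support of $\rho$. Let $\mathcal G$ contain those that violate the first inequality or satisfy the second.

We verify the hypothesis of Lemma 6.1 with $\theta=\kappa^{O(1)}$ and $c(\eta')=\varrho(\kappa\eta')^{-O(1)}$. This suffices, because Markov's inequality for $e^{|t|}-1$ shows that the pieces violating the first inequality have weight at most $\eta$.

Take $\rho'\in\mathcal S\setminus\mathcal G$, and choose $|b|\le1/8$ with $|\psi_{\rho'}'''(b)|>\kappa$. Put $\nu=(\rho')^b$ and $s=t-\mathbb E_\nu t$. Then $|\mathbb E_\nu s^3|>\kappa$ and $\mathbb E_\nu s^6=O(1)$. Each refinement below is taken with loss $\zeta$, a sufficiently large fixed power of $\kappa\eta'$.

*Refining the tilted distribution.* Refine $\nu$ explicitly by Lemma 4.1(b). Refine it further into regular pieces by Lemmas 4.4 and 4.1(a). Consider the contributions to $\mathbb E_\nu s^3$, in absolute value.

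- The missing measure contributes $O(\sqrt\zeta)$.
- Pieces with $|\mathbb E_\pi s^3|<\kappa/2$ contribute at most $\kappa/2$.
- Pieces with $\mathbb E_\pi s^4>C\kappa^{-4}$ contribute at most $\kappa/8$, if $C$ is large.

The remaining pieces contribute at least $\kappa/4$, so they have weight $\Omega(\kappa^4)$. On each of them, apply Lemma 6.2 to $s/(C\kappa^{-4})^{1/4}$. This gives a refinement $(\beta,\pi)$ of $\nu$ with loss $O(\zeta)$ and
$$\mathbb E\big[\beta\,|\mathbb E_\pi s|\big]\ge\kappa^{O(1)}.$$

*Returning to $\rho'$.* Put $z=\mathbb E_{\rho'}e^{bt}$, $\pi'=\pi^{-b}$ and $\beta'=\beta z\,\mathbb E_\pi e^{-bt}$. Then $\beta'\pi'=ze^{-bt}\beta\pi$ and $\rho'=ze^{-bt}\nu$. So $(\beta',\pi')$ refines $\rho'$, with cost larger by at most $2\varrho$. Since $\|ze^{-bt}\|_\nu\le2$, Cauchy–Schwarz bounds its loss by $O(\sqrt\zeta)$.

The function $\varphi=se^{bt}/z$ has mean zero and second moment $O(1)$ under $\rho'$. It satisfies $\beta'\mathbb E_{\pi'}\varphi=\beta\mathbb E_\pi s$. It is also within $O(n^{-2})$, in $L^2(\rho')$, of its conditional expectation given $q$. Another application of Cauchy–Schwarz gives
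$$\kappa^{O(1)}\le\mathbb E\big[\beta'|\mathbb E_{\pi'}\varphi|\big]\le O(n^{-2})+O\Big(\sqrt{\mathbb E[\beta'\,\mathrm{TV}(q_{\pi'},q_{\rho'})]}\Big).$$
By (4), the weighted entropy falls by $\kappa^{O(1)}$. A final application of Lemma 4.1(b) makes the refinement explicit without increasing the entropy. ∎

The absence of skew under all small tilts rules out atoms. The following lemma is proved in Appendix B.

**Lemma 6.4.** There is a constant $C_0$ such that the following holds for every integer $k\ge2$ and every $s_0\in(0,1/2)$. Suppose that $\mathbb E_\pi e^{|t|}\le2$, that $t$ has standard deviation at least $s_0$, and that $|\psi_\pi'''|\le(s_0/k)^{C_0k}$ on $[-1/8,1/8]$. Then
$$\pi\big(|t|\le s_0/\sqrt k\big)\le C_0/\sqrt k .$$

### 6.3 Proof of the structure theorem

*Proof of Theorem 3.3.* Put
$$k=\lceil(2C_0/\xi)^2\rceil,\qquad \sigma_0=\frac\xi{8K^2},\qquad \sigma=\frac{\sigma_0}{2\sqrt k}.$$
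Let $q=\lfloor\log_2|t|\rfloor$ for one fixed scaling of $t$. This function has $O(n\log n)$ values. Let $\mathcal S$ be the class of spread distributions, and let $\mathcal G$ contain those that satisfy the conclusion of the theorem. Proposition 5.3 first refines the given distribution into members of $\mathcal S$. It remains to verify the hypothesis of Lemma 6.1.

Take $\rho\in\mathcal S\setminus\mathcal G$, and rescale $t$ so that $\|t\|_\rho=1$. In whitened coordinates, condition on $|x|^2\le n/\eta$. This loses mass at most $\eta$ and establishes (⋆) with $\varrho=\sqrt{n/\eta}$.

Apply Proposition 5.4 to $t/2$. Then apply Proposition 6.3 to $at/2$, with $\kappa=(a\sigma_0/(2k))^{C_0k}$. The loss is $O(\eta)$ and the cost is $\sqrt n\,(\eta\xi)^{-O(k)}$. By Lemma 6.4, every piece satisfies
$$\operatorname{Var}_\pi t<\sigma_0^2\qquad\text{or}\qquad\pi(|t|\le2\sigma)\le\xi/2 .$$

Choose unions $Z$ and $F$ of level sets of $q$ such that
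$$\{|t|<\sigma\}\subseteq Z\subseteq\{|t|\le2\sigma\},\qquad \{|t|\ge1/K\}\subseteq F\subseteq\{|t|\ge1/(2K)\}.$$
Since $\rho\in\mathcal S\setminus\mathcal G$, we have $\rho(Z)>\xi$ and $\rho(F)\ge1/K$.

If a piece has $\pi(Z)>\xi/2$, then it satisfies the variance bound. Values of $t$ on $Z$ and on $F$ differ by at least $1/(4K)$, so
$$\sigma_0^2>\operatorname{Var}_\pi t\ge\frac{\pi(Z)\pi(F)}{16K^2}.$$
This forces $\pi(F)\le1/(2K)$. Thus every piece has at most half the mass of $\rho$ on $Z$ or on $F$, and so $\mathrm{TV}(q_\pi,q_\rho)\ge\xi/(2K)$.

By (4), the weighted entropy falls by at least $\theta=(\xi/(2K))^2$, which does not depend on $\eta$. Proposition 5.3 returns all pieces to $\mathcal S$. Lemma 6.1 now applies with $(L/\xi)^{O(1)}$ rounds and $\eta=(\xi/L)^{O(1)}$. The total cost is $\sqrt n\,(L/\xi)^{O(k)}$, as claimed. ∎

## 7 Applications

### 7.1 Additive excess error

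Applying Theorem 3.2 with both $\alpha$ and the additive error equal to $\varepsilon/2$ gives the usual agnostic guarantee.

**Corollary 7.1.** Under every distribution, $\mathcal H_m$ is learnable to error $\mathrm{opt}+\varepsilon$, with constant confidence, in time $\exp(\sqrt n\,(\log n)^{O(m^2/\varepsilon^2)})$. This is $2^{n^{1/2+o(1)}}$ whenever $m/\varepsilon=o(\sqrt{\log n/\log\log n})$.

Some dependence of the exponent on $\varepsilon$ is to be expected. For $\varepsilon$ of order $1/\sqrt n$, the problem contains learning parity with noise, even for one halfspace under the uniform distribution (Kalai et al., 2008).

### 7.2 Numerical features

A $b$-bit integer is an affine function of its bits. A halfspace on $\{0,\dots,2^b-1\}^d$ is therefore a halfspace on a cube of dimension $db$.

**Corollary 7.2.** Fix $m$ and $\alpha$. Under every distribution on $d$-dimensional vectors with $b$-bit integer coordinates, functions of $m$ halfspaces are learnable to error $(1+\alpha)\,\mathrm{opt}+\varepsilon$ in time $2^{\tilde O(\sqrt{db})}\operatorname{poly}(1/\varepsilon,\log(1/\delta))$.

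## 8 Conclusion

Features drawn from unlabeled data give a weak agnostic learner for halfspaces under every distribution on the cube. Boosting it yields running time $2^{\tilde O(\sqrt n)}$ at any fixed accuracy.

Our proof leaves three questions open. Integrality bounds both the volume potential and the number of scales of $t$, so we do not obtain the same exponent for real inputs of unbounded precision. We also do not know whether the exponent can be $\sqrt n\operatorname{poly}(\log n,m/\alpha)$, or whether the power of $n$ can be lowered.

## Appendix

**Map of the appendix.** Appendix A proves the decoding lemma. Appendix B derives anti-concentration from the absence of skew.

### A Proof of Lemma 4.2

We use the Gaussian series bound of Tropp (2012). For fixed $d_1\times d_2$ matrices $A_i$ and independent standard Gaussians $z_i$,
$$\Pr\Big[\Big\|\sum_iz_iA_i\Big\|\ge s\Big]\le(d_1+d_2)\,e^{-s^2/(2\varsigma^2)},\qquad \varsigma^2=\max\Big\{\Big\|\sum_iA_iA_i^\top\Big\|,\Big\|\sum_iA_i^\top A_i\Big\|\Big\}. \tag{5}$$

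Replace $x$ by $P_Ux$, and define
$$M_u=\mathbb E[(u\cdot x)^2xx^\top],\qquad Q(u,v)=\mathbb E[(u\cdot x)(v\cdot x)xx^\top]-(u\cdot v)I-uv^\top-vu^\top .$$
Then $Q$ is a symmetric tensor of order four. Condition (R1), inequality (2) and the definition of $s(U)$ give three bounds.

1. $\|Q(u,v)\|_F\le\sqrt{G\,v^\top M_uv}+2|u||v|$.
2. As an operator on matrices with the Frobenius norm, $Q$ has norm at most $G+2\le3S$.
3. For unit $v$, $\big(\sum_i\|Q(e_i,v)\|_F^2\big)^{1/2}\le S+3\sqrt n\le3S$, where $(e_i)$ is an orthonormal basis of $U$.

Put $\Lambda_1=\Lambda/10$. The decoder forms $\hat M=Q(g,g')/\lambda^2$. It returns the span $W$ of the eigenvectors of $\hat M$ with eigenvalue above $4\Lambda_1$. Writing $g=\lambda u+z$ and $g'=\lambda u+z'$, we have
$$\hat M=Q(u,u)+\lambda^{-1}Q(u,z+z')+\lambda^{-2}Q(z,z').$$
Each application of (5) below is made with failure probability at most $n^{-11}$.

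*The quadratic noise term.* The map $v\mapsto Q(z,v)$, from vectors to matrices with the Frobenius norm, is a Gaussian series in $z$. By bounds 2 and 3, its parameter $\varsigma$ is at most $3S$. Its norm is therefore $O(S\sqrt L)$. Given $z$, this norm is the parameter $\varsigma$ of the series $Q(z,z')=\sum_iz_i'Q(z,e_i)$. Hence $\|Q(z,z')\|=O(SL)$.

*The linear noise term.* Put $J=M_u+\Lambda_1I$ and $A_i=J^{-1/2}Q(u,e_i)J^{-1/2}$. For unit $v$, symmetry of $Q$ and bound 1 give
$$\sum_i|A_iv|^2=\big\|J^{-1/2}Q(u,J^{-1/2}v)\big\|_F^2\le(\sqrt G+2)^2/\Lambda_1 .$$
Hence $\|J^{-1/2}Q(u,z+z')J^{-1/2}\|=O(\sqrt{GL/\Lambda_1})$.

If the constant in $\lambda^2$ is large, each noise term in $\hat M$ therefore lies between $-J/4$ and $J/4$. Also $M_u-3I\preceq Q(u,u)\preceq M_u$, and $\Lambda_1\ge6$. Thus
$$\tfrac12M_u-\Lambda_1I\ \preceq\ \hat M\ \preceq\ \tfrac32M_u+\tfrac12\Lambda_1I .$$
For $e\perp W$, the left inequality gives $e^\top M_ue\le10\Lambda_1|e|^2=\Lambda|e|^2$.

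On $W$, the right inequality shows that the quadratic form $M_u-|u|^2I$ is at least $2\Lambda_1$. By (2), its squared Frobenius norm is at most $G\|u\|_4^4$. Therefore $\dim W\le G\|u\|_4^4/(2\Lambda_1)^2=25G\|u\|_4^4/\Lambda^2$. ∎

### B Proof of Lemma 6.4

For complex $|z|\le1/2$ we have $|\mathbb Ee^{zt}-1|\le\sqrt2-1$. So $\psi=\psi_\pi$ is analytic and bounded by $1$ on this disc. Cauchy's estimate gives $|\psi'''|\le384$ for $|z|\le1/4$.

Let $\kappa=(s_0/k)^{C_0k}$. Consider the disc of radius $1/4$ slit along $[-1/8,1/8]$. Seen from any point with $|z|\le1/8$, the slit has harmonic measure at least an absolute constant $c>0$. Since $\ln|\psi'''|$ is subharmonic, $|\psi'''|\le384\kappa^c$ for $|z|\le1/8$. By Cauchy's estimate again, the $j$th cumulant of $t$ is at most $384\kappa^cj!\,8^j$ in absolute value, for every $j\ge3$.

Let $X$ be $t$ standardized to mean zero and variance one. If $C_0$ is large, the cumulants of $X$ of orders $3,\dots,2k$ are at most $(2k)^{-4k}$ in absolute value. Each moment of order at most $2k$ is a sum of at most $(2k)^{2k}$ products of cumulants. It therefore differs from the corresponding Gaussian moment by at most $(2k)^{-2k}$.

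For $|u|\le u_0:=\sqrt k/2$, Taylor's theorem now gives
$$\big|\mathbb Ee^{iuX}-e^{-u^2/2}\big|\le(2k)^{-2k}e^{|u|}+3\,\frac{(u^2/2)^k}{k!}\le4(e/8)^k .$$
Hence $\int_{-u_0}^{u_0}|\mathbb Ee^{iuX}|\,du=O(1)$. Esseen's inequality states that
$$\sup_v\Pr\big[|X-v|\le1/u_0\big]\le\frac C{u_0}\int_{-u_0}^{u_0}|\mathbb Ee^{iuX}|\,du$$
for an absolute constant $C$. The event $|t|\le s_0/\sqrt k$ confines $X$ to an interval of radius at most $1/\sqrt k$. Its probability is therefore $O(1/\sqrt k)$. ∎
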